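\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ialw}{I_{\mathrm{always}}}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Qhat}{\widehat Q}
\newcommand{\pibel}{\pi^{\mathrm{bel}}}

\title{Replaying Missingness:\\ A Short Proof of the PAC Guarantee for Missingness-MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{wendland} on
\emph{missingness-MDPs} (miss-MDPs). The theorem says that, for two types of
unknown missingness function, logged histories suffice to compute a policy that
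is $\eps$-optimal with high probability. The original proof estimates the
missingness function, identifies its support, and carries the estimation error
through belief MDPs. Our proof builds no approximate model. It copies
missingness patterns from the data onto the known dynamics and selects the best
of finitely many policies by their average reward. The error analysis is
Chebyshev's inequality and a union bound. The argument also removes the
hypothesis that a lower bound on the missingness probabilities is known.
\end{abstract}

\section{Introduction}

An agent in a Markov decision process (MDP) normally sees the whole state. In a
miss-MDP \citep{wendland}, a random subset of the state features is hidden at
each step, as when a patient's chart lacks some of the day's measurements. The
distribution of this subset depends on the state through a \emph{missingness
function} $M$.

The problem is to act near-optimally when the dynamics are known, $M$ is
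unknown, and histories of a behavior policy can be sampled.
\citet[Theorem~3]{wendland} solve it with a probably approximately correct (PAC)
guarantee for two types of $M$. They first prove an estimation theorem for each
type. Next, they use a known lower bound on the missingness probabilities to
recover the support of $M$. They then compare the belief MDPs of the true and
estimated models through a continuity result for robust MDPs. Finally, they
solve the estimated model as a partially observable MDP (POMDP).

Our starting point is that evaluating a policy requires only \emph{samples} from
$M$, and that the data already contain such samples. To hide features of a state
$s$, we wait for a logged observation that matches $s$ on suitable features and
copy its missingness indicators. With no second model to compare against, none
of the four steps above is needed.

The paper makes two contributions:
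\begin{enumerate}
\item We extract samples of $M$ from the data by a first-match rule. A union
bound deals with not knowing which features are always observed
(Sections~\ref{sec:mar} and~\ref{sec:ind}).
\item We deduce the PAC theorem directly from these samples, for history-based
and for belief-based policies, with no lower bound on the missingness
probabilities (Section~\ref{sec:policy}).
\end{enumerate}

\subsection*{Related work}

The model and the theorem are due to \citet{wendland}. Our matching conditions
are the ones behind their occurrence counts, which come from the theory of
missing data \citep{rubin,mohan}. We use none of their results. We know of no
other published proof of their theorem, but their comparison of belief MDPs can
be replaced by a standard simulation lemma (\citealp{kearnssingh}; for POMDPs,
see \citealp[Lemma~E.1]{lee}). That route still has to extract samples from the
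data. It must then estimate $M$, bound the error of a product of estimates,
prove the simulation lemma, and plan in the estimated model. We keep only the
extraction and the planning.

The ingredients of our proof are known. Using logged data as a simulator is the
replay method of \citet{li} and \citet{mandel}, and copying from a matching
record resembles hot-deck imputation \citep{andridge}. Lemma~\ref{lem:match} is
a form of optional skipping \citep{doob}. Comparing finite-horizon policies on a
common set of random scenarios is the method of \citet{kmn} and \citet{pegasus},
who assume that a simulator is given. The last step for belief-based policies is
the greedy-policy bound of \citet{singhyee}. What we add is their combination
for miss-MDPs and the treatment of the unknown always-observed features. All of
these arguments are written out below.

\section{Preliminaries}

We write $\Delta(X)$ for the distributions on a finite set $X$. For a vector $x$
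indexed by $I=\{1,\dots,n\}$, we write $x_J$ for its restriction to
$J\subseteq I$ and $x_{-i}$ for its restriction to $I\setminus\{i\}$.

\begin{definition}[POMDP]
A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations,
transitions $T\colon S\times A\to\Delta(S)$, an observation function
$S\to\Delta(Z)$, an initial distribution $b_0\in\Delta(S)$, rewards
$\varrho\colon S\times A\to\mathbb R$, and a discount $\gamma\in[0,1)$.
\end{definition}

At time $t=0,1,\dots$, the state $s^{(t)}$ emits an observation, the agent picks
an action $a^{(t)}$, and the next state is drawn from $T(s^{(t)},a^{(t)})$. A
\emph{policy} picks actions, possibly at random, from the \emph{history} of
observations and actions. It is \emph{belief-based} if it uses only the
\emph{belief}, the conditional distribution of the current state given the
history. The \emph{value} of a policy $\pi$ is
\[
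V(\pi;b)=\E^{\pi}\Big[\sum_{t\ge0}\gamma^t\varrho(s^{(t)},a^{(t)})\Big],
\qquad s^{(0)}\sim b .
\]
We write $V_H(\pi;b)$ when the sum is restricted to $t<H$. We omit $b$ when
$b=b_0$, and identify a state with its point mass. A policy $\pi^*$ is
\emph{$\eps$-optimal} if $\sup_\pi V(\pi)-V(\pi^*)\le\eps$. The set of states
reachable from $b_0$ is $S_+$.

\section{Missingness in MDPs}

We recall the setting of \citet{wendland}.

\begin{definition}[Miss-MDP]
A miss-MDP is a POMDP with $S=S_1\times\dots\times S_n$ whose observations come
from a \emph{missingness function} $M\colon S\to\Delta(R)$, where
$R=\{0,1\}^n$. In state $s$, a vector of \emph{indicators} $r\sim M(s)$ is drawn.
The agent observes $s\odot r$, whose $i$-th entry is $s_i$ if $r_i=1$ and the
symbol $\bot$ if $r_i=0$.
\end{definition}

\begin{mdframed}
\textbf{Problem statement.}
The input consists of a precision $\eps>0$, a confidence $\delta\in(0,1)$, all
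components of a miss-MDP except $M$, and the type of $M$
(Section~\ref{sec:types}). We may sample independent finite histories of an
unknown \emph{fair} policy, meaning that each reachable state is visited in a
history with positive probability. The task is to output, in finite time, a
policy that is $\eps$-optimal with probability at least $\delta$.
\end{mdframed}

As in the original proof, the type determines which procedure is run, and finite
time means halting almost surely. Numerical inputs are taken to be rational.

\paragraph{The data stream.}
We concatenate the sampled histories and number their steps $t=1,2,\dots$. Step
$t$ has a hidden state $x^{(t)}$, indicators $r^{(t)}$, and an observation
$z^{(t)}=x^{(t)}\odot r^{(t)}$, from which $r^{(t)}$ can be read. We use just two
properties of this stream.
\begin{itemize}
\item[(D1)] Given $x^{(t)}$ and all steps before $t$, the vector $r^{(t)}$ has
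distribution $M(x^{(t)})$.
\item[(D2)] Almost surely, each pair $(s,r)$ with $s\in S_+$ and $M(r\mid s)>0$
occurs as $(x^{(t)},r^{(t)})$ infinitely often.
\end{itemize}
The first is the definition of $M$. The second holds because the histories are
independent and, by fairness, each contains the pair with the same positive
probability.

\subsection{Types of missingness functions}\label{sec:types}

Let $M_i(s)$ be the distribution of $r_i$ under $M(s)$. Let $\Ialw$ be the set
of features that are observed with probability one in every state. This set is
not part of the input.

\begin{definition}[Simple MAR]
$M$ is \emph{simple missing at random} (simple MAR) if $M(s)=M(s')$ whenever $s$
and $s'$ agree on $\Ialw$. This includes constant $M$, called \emph{missing
completely at random} (MCAR).
\end{definition}

\begin{definition}[Independent type]
$M$ is of \emph{independent type} if, for all $s,s'\in S$ and $i\in I$:
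\begin{enumerate}
\item \textbf{Independence:} $M(s)=M_1(s)\times\dots\times M_n(s)$.
\item \textbf{No self-censoring:} $M_i(s)=M_i(s')$ whenever $s_{-i}=s'_{-i}$.
\item \textbf{Positivity:} $M_i(1\mid s)>0$.
\end{enumerate}
\end{definition}

\section{Replaying missingness-MDPs}\label{sec:replay}

Given a list $s^1,\dots,s^m$ of reachable states, possibly with repetitions, we
would like a draw from $\mu=M(s^1)\times\dots\times M(s^m)$. For a PAC guarantee,
it is enough that events that are rare under $\mu$ stay rare. We call a
procedure a \emph{sampler} if, for every such list, it reads only observations,
halts almost surely, and outputs $Y\in R^m$ with
\begin{equation}\label{eq:sampler}
\pr(Y\in B)\le 2^n\mu(B)\qquad\text{for all }B\subseteq R^m .
\end{equation}

\paragraph{Outline.}
Sections~\ref{sec:mar} and~\ref{sec:ind} give a sampler for each type, and
Section~\ref{sec:policy} turns any sampler into a policy. The proofs are in
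Appendix~\ref{app:proofs}.

\paragraph{Searches.}
A \emph{search} moves along the stream, ends at the first step $t$ that
\emph{matches}, and returns an \emph{answer}. In a sequence of searches, the
first begins at step~$1$, and each later one begins just after its predecessor
ends. For $s\in S_+$, we use one kind of search for each type of $M$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Type of $M$ & Search & Step $t$ matches if & Answer & Target\\
\midrule
simple MAR & $(s,J)$, where $\Ialw\subseteq J\subseteq I$
  & $x^{(t)}_J=s_J$ & $r^{(t)}$ & $M(s)$\\[2pt]
independent & $(s,i)$, where $i\in I$
  & $z^{(t)}_{-i}=s_{-i}$ & $r^{(t)}_i$ & $M_i(s)$\\
\bottomrule
\end{tabular}
\end{center}
The first kind refers to hidden states. We will carry it out only when the
features in $J$ are visible.

\begin{lemma}[First match]\label{lem:match}
Any fixed finite sequence of searches for the type of $M$ ends almost surely.
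Its answers are independent and have the target distributions.
\end{lemma}

\subsection{Sampling M for MCAR and simple MAR}\label{sec:mar}

Call the sequence of searches $(s^1,J),\dots,(s^m,J)$ the \emph{$J$-scan}. After
reading each step $t$, let $J_t$ be the set of features that are present in all
of $z^{(1)},\dots,z^{(t)}$. Run the $J_t$-scan on these $t$ steps, starting from
step~$1$. If it completes, output its answers. Otherwise, read another step.

\begin{example}
Let $S=\{u,v\}^2$ and $s^1=s^2=(u,v)$, and let the stream begin with the
observations $(u,u)$, $(\bot,v)$, $(v,v)$. The procedure halts at $t=3$ with
$J_3=\{2\}$. Steps $2$ and $3$ match, so the answers are $(0,1)$ and $(1,1)$.
The second answer is borrowed from the different state $(v,v)$.
\end{example}

Choosing $J_t$ from the data can bias the answers. There are at most $2^n$
possible choices, which is the reason for the factor in~\eqref{eq:sampler}.

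\begin{lemma}[Sampler for simple MAR]\label{lem:mar}
If $M$ is simple MAR, this procedure is a sampler.
\end{lemma}

\subsection{Sampling M with independent missingness indicators}\label{sec:ind}

For each $k=1,\dots,m$ in turn, run the searches $(s^k,1),\dots,(s^k,n)$ and
collect their answers in a vector. These searches read only observations. By
Lemma~\ref{lem:match} and independence, they end almost surely and the $m$
vectors have joint distribution exactly $\mu$. So this procedure is a sampler.

\subsection{Computing a policy with the samples}\label{sec:policy}

\paragraph{Plans.}
Choose positive integers $C$ and $H$ with $|\varrho|\le(1-\gamma)C$ and
$\gamma^HC\le\eta$, where $\eta=(1-\gamma)\eps/4$. A \emph{plan} is a map
$\sigma\colon Z\cup Z^2\cup\dots\cup Z^H\to A$. As a policy, it applies $\sigma$
to the observations so far during the first $H$ steps, and plays a fixed action
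afterwards. The set $\Sigma$ of plans is finite.

\paragraph{Scenarios.}
A \emph{scenario} is a table $\omega\colon\{0,\dots,H-1\}\times S_+\to R$. Let
$G(\sigma,s,\omega)$ be the expected discounted $H$-step reward of $\sigma$ from
$s$ when each state $x$ emits $x\odot\omega(t,x)$ at time $t$. It is a finite sum
that does not involve $M$:
\begin{equation}\label{eq:G}
G(\sigma,s,\omega)=\sum_{s^{(1)},\dots,s^{(H-1)}\in S_+}
\Big(\prod_{t=1}^{H-1}T(s^{(t)}\mid s^{(t-1)},a^{(t-1)})\Big)
\sum_{t=0}^{H-1}\gamma^t\varrho(s^{(t)},a^{(t)}),
\end{equation}
where $s^{(0)}=s$ and
$a^{(t)}=\sigma\big(s^{(0)}\odot\omega(0,s^{(0)}),\dots,
s^{(t)}\odot\omega(t,s^{(t)})\big)$.

\paragraph{Computing $\pi^*$.}
Let $N=\big\lceil 2^n|S||\Sigma|C^2/((1-\delta)\eta^2)\big\rceil$. Call the
sampler once, on a list that contains each reachable state $NH$ times. Use the
answers for each state $x$, in order, as the entries $\omega_k(t,x)$ of $N$
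scenarios $\omega_1,\dots,\omega_N$. For $b\in\Delta(S_+)$, put
\[
\Vhat(\sigma;b)=\sum_{s\in S_+}b(s)\,\frac1N\sum_{k=1}^N G(\sigma,s,\omega_k).
\]
Output a plan $\pi^*$ that maximizes $\Vhat(\sigma;b_0)$.

This plan can be executed without tracking beliefs. \citet{wendland} define
policies as functions of the belief, so we also give an output of that form. Let
$\Sigma_a$ be the set of plans that begin with action $a$ and never use their
first observation. Let $\pibel(b)$ be an action that maximizes
$\Qhat(b,a)=\max_{\sigma\in\Sigma_a}\Vhat(\sigma;b)$.

\begin{theorem}[PAC policies]\label{thm:main}
Consider a miss-MDP whose missingness function is simple MAR or of independent
type, with sampling access to the histories of a fair policy. For all $\eps>0$
and $\delta\in(0,1)$, the computation above halts almost surely. With
probability at least $\delta$, both $\pi^*$ and $\pibel$ are $\eps$-optimal.
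\end{theorem}

This is Theorem~3 of \citet{wendland} without its hypothesis of a known lower
bound on the missingness probabilities.

\paragraph{Practical considerations.}
Like the original theorem, Theorem~\ref{thm:main} promises only finite time. Our
procedure is chosen to make the proof short, and $|\Sigma|$ and $N$ are doubly
exponential in $H$. It is not a practical replacement for the algorithms of
\citet{wendland}, and we make no claim about their estimators.

\section{Conclusion}

For both types of missingness, logged indicators can be replayed on the known
dynamics. The PAC theorem for miss-MDPs then reduces to comparing finitely many
sample means. The type of $M$ enters only through the sampler, so the same proof
applies to any other type for which a sampler can be built.

\begin{thebibliography}{99}
\small

\bibitem[Andridge and Little(2010)]{andridge}
R.~R. Andridge and R.~J.~A. Little.
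A review of hot deck imputation for survey non-response.
\emph{International Statistical Review}, 78(1):40--64, 2010.

\bibitem[Doob(1936)]{doob}
J.~L. Doob. Note on probability.
\emph{Annals of Mathematics}, 37(2):363--367, 1936.

\bibitem[Kaelbling et~al.(1998)]{klc}
L.~P. Kaelbling, M.~L. Littman, and A.~R. Cassandra.
Planning and acting in partially observable stochastic domains.
\emph{Artificial Intelligence}, 101:99--134, 1998.

\bibitem[Kearns et~al.(1999)]{kmn}
M.~Kearns, Y.~Mansour, and A.~Y. Ng.
Approximate planning in large POMDPs via reusable trajectories.
In \emph{NIPS}, pages 1001--1007, 1999.

\bibitem[Kearns and Singh(2002)]{kearnssingh}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Lee et~al.(2023)]{lee}
J.~N. Lee, A.~Agarwal, C.~Dann, and T.~Zhang.
Learning in POMDPs is sample-efficient with hindsight observability.
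In \emph{ICML}, 2023. arXiv:2301.13857.

\bibitem[Li et~al.(2011)]{li}
L.~Li, W.~Chu, J.~Langford, and X.~Wang.
Unbiased offline evaluation of contextual-bandit-based news article
recommendation algorithms. In \emph{WSDM}, 2011. arXiv:1003.5956.

\bibitem[Mandel et~al.(2016)]{mandel}
T.~Mandel, Y.-E. Liu, E.~Brunskill, and Z.~Popovi\'c.
Offline evaluation of online reinforcement learning algorithms.
In \emph{AAAI}, 2016.

\bibitem[Mohan et~al.(2013)]{mohan}
K.~Mohan, J.~Pearl, and J.~Tian.
Graphical models for inference with missing data.
In \emph{NIPS}, pages 1277--1285, 2013.

\bibitem[Ng and Jordan(2000)]{pegasus}
A.~Y. Ng and M.~Jordan.
PEGASUS: A policy search method for large MDPs and POMDPs.
In \emph{UAI}, 2000. arXiv:1301.3878.

\bibitem[Rubin(1976)]{rubin}
D.~B. Rubin. Inference and missing data.
\emph{Biometrika}, 63(3):581--592, 1976.

\bibitem[Singh and Yee(1994)]{singhyee}
S.~P. Singh and R.~C. Yee.
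An upper bound on the loss from approximate optimal-value functions.
\emph{Machine Learning}, 16:227--233, 1994.

\bibitem[Wendland et~al.(2026)]{wendland}
J.~Wendland, M.~Zubia, R.~Andriushchenko, M.~F.~L. Galesloot, M.~Ceska,
H.~von Kleist, T.~D. Sim\~ao, M.~Weininger, and N.~Jansen.
Missingness-MDPs: Bridging the theory of missing data and POMDPs.
arXiv:2605.12262, 2026.

\end{thebibliography}

\appendix

\section[Proofs]{Proofs for Section~\ref{sec:replay}: replaying missingness}
\label{app:proofs}

\subsection{Guarantees for the samplers}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
\textbf{Termination.}
An $(s,J)$-search matches every visit to $s$. An $(s,i)$-search matches every
visit to $s$ with indicators $(1,\dots,1)$, a vector of positive probability by
independence and positivity. By (D2), every search ends almost surely.

\textbf{Distribution.}
Take one search in the sequence, with final step $\tau$, answer $y$ and target
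$\nu$. Let $F$ be the event that the earlier answers have some prescribed
values, and fix $t$.
\begin{itemize}
\item For an $(s,J)$-search, the event $F\cap\{\tau=t\}$ is determined by the
steps before $t$ and by $x^{(t)}$. Given these, $r^{(t)}\sim M(x^{(t)})$ by
(D1). On the event, $x^{(t)}$ agrees with $s$ on $J\supseteq\Ialw$, so
$M(x^{(t)})=\nu$ by simple MAR.
\item For an $(s,i)$-search, the event is determined by the steps before $t$ and
by $x^{(t)}$ and $r^{(t)}_{-i}$. Given these, $r^{(t)}_i\sim M_i(x^{(t)})$ by
(D1) and independence. On the event, $x^{(t)}_{-i}=s_{-i}$, so
$M_i(x^{(t)})=\nu$ by no self-censoring.
\end{itemize}
In both cases, $\pr(F,\,\tau=t,\,y=c)=\pr(F,\,\tau=t)\,\nu(c)$ for every $c$.
Summing over $t$ gives $\pr(F,\,y=c)=\pr(F)\,\nu(c)$. Thus $y$ has distribution
$\nu$ and is independent of the earlier answers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mar}]
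The features in $J_t$ are visible in the first $t$ steps, so the procedure needs
only observations. For each fixed $J\supseteq\Ialw$, consider the $J$-scan of
the whole stream. By Lemma~\ref{lem:match}, it ends almost surely, and its list
of answers $Y_J$ has distribution $\mu$. Almost surely, $J_t\supseteq\Ialw$ for
all $t$. So the procedure halts no later than the last of these finitely many
scans, and its output $Y$ is one of the $Y_J$. Hence
\[
\pr(Y\in B)\le\sum_{J\supseteq\Ialw}\pr(Y_J\in B)\le 2^n\mu(B). \qedhere
\]
\end{proof}

\subsection{Guarantee for the policies}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sampler halts almost surely, and the remaining computation is finite.

\textbf{The averages are accurate.}
Suppose first that the sampler's output has distribution $\mu$, so that the
entries $\omega_k(t,x)\sim M(x)$ are independent. Each state sequence
in~\eqref{eq:G} reads $H$ distinct entries $\omega_k(t,s^{(t)})$. Its
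observations are therefore drawn exactly as in the miss-MDP, and taking
expectations term by term gives $\E\,G(\sigma,s,\omega_k)=V_H(\sigma;s)$.
Moreover, $|G|\le C$, since $G$ is an expected discounted reward. Chebyshev's
inequality yields
\[
\mu\big(|\Vhat(\sigma;s)-V_H(\sigma;s)|>\eta\big)\le \frac{C^2}{N\eta^2}.
\]
For the actual output, \eqref{eq:sampler} and a union bound show that such a
deviation occurs for some pair $(\sigma,s)$ with probability at most
$2^n|S||\Sigma|C^2/(N\eta^2)\le1-\delta$. By linearity in $b$, with probability
at least $\delta$ we have
\begin{equation}\label{eq:good}
|\Vhat(\sigma;b)-V_H(\sigma;b)|\le\eta
\qquad\text{for all }\sigma\in\Sigma\text{ and }b\in\Delta(S_+).
\end{equation}
Assume \eqref{eq:good} from now on.

\textbf{The best plan is $\eps$-optimal.}
For every policy and initial distribution, $|V-V_H|\le\gamma^HC\le\eta$. Fixing
the random choices of a policy $\pi$ in advance turns its first $H$ steps into a
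plan, so $V_H(\pi)$ is an average of values $V_H(\sigma)$. Therefore
\[
V(\pi)\le\max_{\sigma\in\Sigma}V_H(\sigma)+\eta
\le\Vhat(\pi^*;b_0)+2\eta
\le V(\pi^*)+4\eta\le V(\pi^*)+\eps .
\]

\textbf{The belief-based form.}
Let $Q(b,a)$ be the supremum of $V(\pi;b)$ over policies that begin with $a$ and
never use their first observation. Since a belief already accounts for the
current observation, this is the optimal value of playing $a$ at belief $b$.
With $U(b)=\max_aQ(b,a)$ and $b'$ the next belief, it satisfies the Bellman
equation \citep[see, e.g.,][]{klc}
\[
Q(b,a)=\sum_s b(s)\varrho(s,a)+\gamma\,\E[U(b')\mid b,a].
\]
Truncating and fixing random choices as above shows that $Q(b,a)$ is within
$\eta$ of $\max_{\sigma\in\Sigma_a}V_H(\sigma;b)$, and so within $2\eta$ of
$\Qhat(b,a)$. Hence $U(b)\le Q(b,\pibel(b))+4\eta$.

Let $W(b)$ be the value of following $\pibel$ from belief $b$. For
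$a=\pibel(b)$, we have
$W(b)=\sum_s b(s)\varrho(s,a)+\gamma\,\E[W(b')\mid b,a]$. Subtracting, the finite
number $D=\sup_{b\in\Delta(S_+)}(U(b)-W(b))$ satisfies $D\le4\eta+\gamma D$, so
$D\le\eps$. Averaging over the belief after the first observation gives
$\sup_\pi V(\pi)-V(\pibel)\le\eps$.
\end{proof}

\end{document}
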